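# The Price of Uniform Efficiency in Approximate Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) in moment condition models whose specification error lies in a known convex set. Bias-aware GMM CIs are known to be nearly optimal when the set is centrosymmetric and the error happens to be zero. We ask how close a single CI can come to the shortest attainable expected length at *every* value of the error. With $m$ overidentifying restrictions, a minimum distance CI comes within a factor of order $m^{1/2}$. Our main result is that no choice of the set removes the dependence on $m$. For every convex body, there is a Jacobian and a variance matrix under which each confidence set loses a factor of order $m^{1/8}$. Ellipsoids attain this bound, so they are the best possible shape, whereas every polytope loses $m^{1/2-o(1)}$. We also find the exponent for each $\ell_p$ bound. The results carry over to locally misspecified GMM, and apply to confidence sets that need not be intervals.

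## 1 Introduction

A sensitivity analysis replaces the assumption that a model is correct with a bound on how wrong it can be. Armstrong and Kolesár (2021, henceforth AK) formalize this for the generalized method of moments (GMM) by requiring only that
$$
g(\theta_0)=c/\sqrt n,\qquad c\in\mathcal C,
$$
where $g$ is the population moment function and the researcher chooses $\mathcal C$. They widen the CI around a suitably weighted GMM estimator to allow for its worst-case bias. When $\mathcal C$ is convex and centrosymmetric, they prove that no valid 95% CI has expected length below 71.7% of theirs at $c=0$.

This leaves open the case that motivates the exercise. In AK's own application, the $J$-statistic equals 426.7 with 14 degrees of freedom, so the data reject the one value of $c$ at which the bound is evaluated. When $c\neq0$, the overidentifying restrictions reveal part of $c$, and the constraint $c\in\mathcal C$ then limits the part that they do not reveal. A CI whose length is fixed in advance cannot use this information, and its efficiency can be arbitrarily close to zero.

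This paper studies efficiency at all $c$ at once. The benchmark is an oracle that must maintain coverage over $\mathcal C$, but may minimize expected length at the true parameter value. We call the smallest factor $\rho$ within which one confidence set can track the oracle everywhere the *price of uniform efficiency*.

We first show that the price is bounded in terms of the number $m$ of overidentifying restrictions alone. Inverting a minimum distance test gives an explicit bound of order $m^{1/2}$, whether or not $\mathcal C$ is symmetric. If $m=1$, the resulting 95% CI has efficiency of at least 67.9% at every $c$.

It is natural to hope that a well-chosen $\mathcal C$ would give a guarantee that, like AK's, does not deteriorate with $m$. Our main result rules this out for every convex body, and identifies the best and worst shapes. In the worst case over the Jacobian and the variance of the moments, the price has the following order.

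| Set $\mathcal C$ | Price |
|---|---|
| Any convex body | between $m^{1/8}$ and $m^{1/2}$, both attained |
| Any ellipsoid | $m^{1/8}$ |
| Linear images of $\ell_p$ balls (worst case), $2<p<\infty$ | $m^{1/4-o(1)}$ |
| Linear images of $\ell_p$ balls (worst case), $1<p<2$ | $m^{1/(2p)-o(1)}$ |
| Any polytope | $m^{1/2-o(1)}$ |

The two norms that AK recommend, $\ell_2$ and $\ell_\infty$, thus lie at opposite ends of the possible range. For ellipsoids, we determine the price up to a constant in each individual model.

Our benchmark goes back to Pratt (1961). Donoho (1994), Cai and Low (2004) and Armstrong and Kolesár (2018) develop the theory of CIs over convex parameter spaces on which AK build. Cai, Low and Xia (2013) show that the oracle can be matched within a constant at every monotone or convex regression function. Our results show that this does not extend to general convex restrictions. Rambachan and Roth (2023) point out that fixed-length CIs can be inconsistent, and obtain optimal local power for polyhedral sets under a constraint qualification. Andrews, Barnhard and Carlson (2026) and Kline (2026) use the overidentifying restrictions while treating $c$ as random, whereas we require coverage at each $c$.

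The closest technical antecedent is Blanchard, Carpentier and Gutzeit (2018), who study tests of a convex null hypothesis in $\mathbb R^d$. They show that the distance test has separation radius of order at most $\sqrt d$, that this is sharp up to logarithms for the orthant, and that Euclidean balls are easier. Our bound for polytopes reduces the problem to an orthant and then uses moment matching as they do, a technique due to Lepski, Nemirovski and Spokoiny (1999). Their dimension-dependent lower bounds concern particular sets. Covering all convex bodies requires a different argument, which combines an extremal choice of prior with Pisier's (1989) covering theorem.

Section 2 defines the benchmark, and Section 3 constructs the CIs. Section 4 states the efficiency bounds and discusses special cases. The appendices contain the proofs.

## 2 Efficiency at a given specification error

Until Section 4.2, we work in AK's limiting experiment
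$$
Y=-\Gamma\theta+c+\Sigma^{1/2}\varepsilon,\qquad \theta\in\mathbb R^{d_\theta},\quad c\in\mathcal C,\quad \varepsilon\sim\mathcal N(0,I_{d_g}).
$$
The parameter of interest is the scalar $H\theta$, with $H\ne0$. The matrix $\Gamma$ has full column rank, $\Sigma$ is positive definite, and $m=d_g-d_\theta\ge1$. The set $\mathcal C$ is nonempty, compact and convex.

Fix $\alpha\in(0,1/2)$, and let $z=z_{1-\alpha}$ be the standard normal quantile. A jointly measurable, possibly randomized set $\mathcal I\subseteq\mathbb R$ is *valid* if $P_{\theta,c}(H\theta\in\mathcal I)\geq1-\alpha$ for all $\theta$ and all $c\in\mathcal C$. With $|\mathcal I|$ denoting Lebesgue measure, and infima taken over valid sets, define
$$
L^*(c)=\inf_{\mathcal I}E_{\theta,c}|\mathcal I|,\qquad
\rho=\inf_{\mathcal I}\ \sup_{\theta,\ c\in\mathcal C}\frac{E_{\theta,c}|\mathcal I|}{L^*(c)} .
$$
By translation invariance, $L^*(c)$ does not depend on $\theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$ and on any subscripts shown. The norm $\|\cdot\|$ is Euclidean.

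Let $k_0'=-H(\Gamma'\Sigma^{-1}\Gamma)^{-1}\Gamma'\Sigma^{-1}$ be the sensitivity of efficient GMM, and let $\sigma^2=k_0'\Sigma k_0$. Let $Q$ be an $m\times d_g$ matrix with $Q\Gamma=0$ and $Q\Sigma Q'=I_m$, so that $\|QY\|^2$ is the $J$-statistic. Put
$$
V_t=\begin{pmatrix}(k_0'Y-t)/\sigma\\ QY\end{pmatrix},\qquad
\mu_c=\begin{pmatrix}k_0'c/\sigma\\ Qc\end{pmatrix},\qquad
\mathcal K=\{\mu_c:c\in\mathcal C\}.
$$
Then $V_{H\theta+t}\sim\mathcal N(\mu_c-te_0/\sigma,I_{m+1})$, where $e_0$ is the first unit vector. The difficulty of excluding the value $H\theta+t$ is measured by
$$
\delta_c(t)=\min_{\tilde c\in\mathcal C,\ Hu=t}\|\Sigma^{-1/2}(\tilde c-\Gamma u-c)\|
=\operatorname{dist}(\mu_c-te_0/\sigma,\mathcal K).
$$
The second equality holds because $u$ can be chosen to cancel the component orthogonal to $\Sigma^{1/2}k_0$ and to the columns of $\Sigma^{1/2}Q'$.

Let $\omega_c(\delta)=|\{t:\delta_c(t)\le\delta\}|$. Let $N(c)=\{\tilde c\in\mathcal C:\|Q(\tilde c-c)\|\le1\}$, and let $w(c)$ be the length of the interval $\{k_0'\tilde c:\tilde c\in N(c)\}$. The following lemma is Pratt's argument in this setting.

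**Lemma 2.1.** *For every $c\in\mathcal C$,*
$$
L^*(c)=\int\Phi(z-\delta_c(t))\,dt\ \asymp\ \omega_c(1)\ \asymp\ \sigma+w(c).
$$

## 3 Construction of the CIs

### 3.1 A minimum distance CI

Let $q$ be the supremum over $\mu\in\mathcal K$ of the $1-\alpha$ quantile of $\operatorname{dist}(\mu+Z,\mathcal K)$, where $Z\sim\mathcal N(0,I_{m+1})$. Define
$$
\mathcal I_{\rm MD}=\{t:\operatorname{dist}(V_t,\mathcal K)\le q\}.
$$
The squared distance is the GMM objective minimized over $c\in\mathcal C$ and over $\theta$ with $H\theta=t$. Intervals of this type are classical (see, e.g., Stark, 1992). The next result bounds their inefficiency at every $c$.

**Theorem 3.1.** *Let $G(x)=x\Phi(x)+\phi(x)$. The interval $\mathcal I_{\rm MD}$ is valid, and for all $\theta$ and $c\in\mathcal C$,*
$$
\frac{E_{\theta,c}|\mathcal I_{\rm MD}|}{L^*(c)}\le\max\Big\{\frac1{1-\alpha},\frac{G(q)}{G(z)}\Big\},
\qquad z\le q\le(\chi^2_{m+1,1-\alpha})^{1/2}.
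$$
*In particular, $\rho\lesssim m^{1/2}$. If $\mathcal C=M\mathcal C_1$, where $\mathcal C_1$ has nonempty interior and a unique supporting hyperplane at each boundary point, then $q\to z$ as $M\to\infty$.*

At $\alpha=0.05$, the guaranteed efficiency is about 68% for $m=1$, 60% for $m=2$, and 33% for $m=14$. For a smooth set it is 95% once $M$ is large enough.

### 3.2 Two-step CIs

Better dependence on $m$ is possible for some shapes. We split the data into independent copies $Y_1,Y_2\sim\mathcal N(-\Gamma\theta+c,2\Sigma)$ by adding and subtracting an auxiliary $\mathcal N(0,\Sigma)$ vector. In applications, this corresponds to splitting the sample. The CI is formed as follows.

1. Use $W=QY_1$ to form a nonempty compact convex set $\hat{\mathcal C}$ that contains $c$ with probability at least $1-\alpha/2$.
2. For $k$ with $k'\Gamma=-H$, let $\operatorname{mid}(k)$ and $\operatorname{bias}(k)$ be the midpoint and half-length of $\{k'\tilde c:\tilde c\in\hat{\mathcal C}\}$. Let $\operatorname{sd}(k)=(2k'\Sigma k)^{1/2}$.
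3. Report the shortest of the intervals
$$
k'Y_2-\operatorname{mid}(k)\pm\operatorname{cv}_{\alpha/2}\big(\operatorname{bias}(k)/\operatorname{sd}(k)\big)\operatorname{sd}(k),
$$
where $\operatorname{cv}_a(b)$ is the $1-a$ quantile of $|\mathcal N(b,1)|$.

The last two steps apply AK's CI to the set $\hat{\mathcal C}$, and validity follows from the union bound. Localizing a nuisance parameter first follows Berger and Boos (1994). Ignatiadis and Wager (2022) combine localization with a bias-aware linear CI in another problem. We use two versions of the first step.

**Version (a).** For general $\mathcal C$, let $r_m^2=2\chi^2_{m,1-\alpha/2}$ and
$$
\hat{\mathcal C}=\big\{\tilde c\in\mathcal C:\|W-Q\tilde c\|\le\max\{r_m,\operatorname{dist}(W,Q\mathcal C)\}\big\}.
$$

**Version (b).** Suppose $\mathcal C=\{B\gamma:\|\gamma\|\le M\}$ with $M>0$. Let $s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $A=QB$, and set $s_i=0$ for $i>r$. Rotate $\gamma$ and $W$ so that $W_i\sim\mathcal N(s_i\gamma_i,2)$ for $i\le r$. For $t\ge0$, let $a_i(t)=(1-1/(ts_i^2))_+$, which we take to be zero if $ts_i^2=0$. Define
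$$
\hat E(t)=\sum_{i\le r}a_i(t)\frac{W_i^2-2}{s_i^2},\qquad
v(t)^2=\sum_{i\le r}\frac{a_i(t)^2}{s_i^4},\qquad
S_t(\gamma)=\sum_i(1-a_i(t))\gamma_i^2 .
$$
Here $\hat E(t)$ estimates the part of $\|\gamma\|^2$ that lies in well-measured directions, and $S_t(\gamma)$ is the remainder. We take
$$
\hat\lambda=\min_{t\ge0}\Big\{2\big(M^2-\hat E(t)\big)_++\frac{64}\alpha\big(t+v(t)\big)\Big\},\qquad
\hat{\mathcal C}=\{B\gamma:S_{\hat\lambda}(\gamma)\le\hat\lambda\}.
$$

**Remark 3.1.** A two-step CI at level $1-\alpha'$ can be intersected with AK's CI at level $1-\alpha+\alpha'$. The result is valid, is never longer than the latter CI, and satisfies the upper bounds below with constants that also depend on $\alpha'$.

## 4 Efficiency bounds and near optimality

### 4.1 Limiting experiment

The researcher chooses $\mathcal C$, but not $\Gamma$ or $\Sigma$. To measure the guarantee that a given shape provides, let $\mathcal C\subset\mathbb R^{m+1}$ be a convex body, that is, a compact convex set with nonempty interior. Let $\bar\rho(\mathcal C)$ be the supremum of $\rho$ over $\Gamma$ and $\Sigma$, with $d_\theta=1$ and $H=1$. The following theorem is our main result.

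**Theorem 4.1.**

1. *Every convex body $\mathcal C\subset\mathbb R^{m+1}$ satisfies $m^{1/8}\lesssim\bar\rho(\mathcal C)\lesssim m^{1/2}$.*
2. *If the body is an ellipsoid, then $\bar\rho(\mathcal C)\asymp m^{1/8}$.*
3. *If the body is a polytope, then $\bar\rho(\mathcal C)\gtrsim_\eta m^{1/2-\eta}$ for every $\eta>0$. There are centrosymmetric polytopes with $\bar\rho(\mathcal C)\asymp m^{1/2}$.*

The lower bound in the first part must hold with no information about the boundary of $\mathcal C$. We draw $c$ from a Lipschitz image of a normal distribution, with variance as large as possible relative to a power of the Lipschitz constant. Adding a small independent perturbation then raises the variance faster than $\mathcal C$ permits, so the perturbed point must lie well outside $\mathcal C$. We take $\Gamma$ to be the direction of the perturbation, which makes the oracle CI short at a typical draw of $c$. Yet the data cannot distinguish this draw from its mean, at which the identified set is long.

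Next, consider the sets $\mathcal C=\{B\gamma:\|\gamma\|_p\le M\}$ used by AK. Let $\rho_p(m)$ be the supremum of $\rho$ over all $(\Gamma,\Sigma,H,B,M)$ with $m$ overidentifying restrictions.

**Theorem 4.2.** *We have $\rho_1(m)\asymp m^{1/2}$, $\rho_2(m)\asymp m^{1/8}$, and $m^{1/2-\eta}\lesssim_\eta\rho_\infty(m)\lesssim m^{1/2}$. For $1<p<\infty$ with $p\ne2$,*
$$
m^{\frac1{2\min\{p,2\}}-\eta}\ \lesssim_{p,\eta}\ \rho_p(m)\ \lesssim_p\ m^{\frac1{2\min\{p,2\}}},
$$
*and version (a) of the two-step CI attains the upper bound.*

The exponent tends to $1/4$ as $p\to2$ from either side, but equals $1/8$ at $p=2$. The reason is that the smallest value of $\|\gamma\|_p^p$ consistent with $Qc$ is always a polynomial in $Qc$ when $p=2$, and so can be estimated without bias. For every other $p$, there are models in which it is not a polynomial.

For ellipsoids, the worst-case bound is a consequence of a formula that applies to each model. In the notation of version (b), suppose $A\neq0$, and define
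$$
\Lambda(\lambda)=\big[H(\Gamma'(\Sigma+\lambda BB')^{-1}\Gamma)^{-1}H'\big]^{1/2},\qquad
\Delta(c)=M^2-\min\{\|\gamma\|^2:\|A\gamma-Qc\|\le1\}.
$$
AK's CI has length of order $\Lambda(M^2)$. The quantity $\Delta(c)$ is what remains of $M^2$ after accounting for the detectable misspecification. Let $x_0=\min\{M^2,4M/s_1\}$, and
$$
e(x)=\max_{k\le r}\min\{M^2,\ x^2s_k^2,\ v_k\},\qquad v_k=\Big(\sum_{i\le k}s_i^{-4}\Big)^{1/2}.
$$

**Theorem 4.3.**

1. *For all $c\in\mathcal C$, $L^*(c)\asymp\Lambda(\Delta(c))$ and $x_0/4\le\Delta(c)\le M^2$.*
2. *For all $x\in[x_0,M^2]$,*
$$
\inf_{\mathcal I}\ \sup_{\theta,\ c:\,\Delta(c)\le x}E_{\theta,c}|\mathcal I|\asymp\Lambda(x+e(x)).
$$
*Version (b) of the two-step CI is valid and attains this order for all $x$ simultaneously.*
3. *Consequently, $\rho\asymp\sup_{x_0\le x\le M^2}\Lambda(x+e(x))/\Lambda(x)\lesssim m^{1/8}$.*

If $A=0$, then $L^*(c)\asymp\Lambda(M^2)$ for all $c$ by Lemma 2.1, so that $\rho\asymp1$.

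### 4.2 Asymptotic efficiency bound

Now let the data $w_1,\dots,w_n$ be i.i.d. with distribution $P\in\mathcal P$, let $g_P(\theta)=E_Pg(w_i,\theta)$, and let the parameter of interest be $h(\theta)$. Put $\mathcal S_n=\{(\theta,P)\in\Theta\times\mathcal P:\sqrt n g_P(\theta)\in\mathcal C\}$. As in AK, $\mathcal I_n$ is *asymptotically valid* if $\liminf_n\inf_{\mathcal S_n}P(h(\theta)\in\mathcal I_n)\geq1-\alpha$.

Let $\hat g_1$ and $\hat g_2$ be the sample moments in the two halves of the sample. Compute estimates $\hat\theta,\hat\Gamma,\hat\Sigma,\hat H$ from the first half. Apply a CI from Section 3 with these matrices, $Y_j=\sqrt n\hat g_j(\hat\theta)$, and $Y=(Y_1+Y_2)/2$. If the result is $\mathcal I$, report $\mathcal I_n=h(\hat\theta)+\mathcal I/\sqrt n$.

**Assumption 4.1.** For any sequence $(\theta_n,P_n)\in\mathcal S_n$, each subsequence has a further subsequence along which $c_n=\sqrt ng_{P_n}(\theta_n)\to c$ and, for some $(\Gamma,\Sigma,H)$ as in Section 2 and $j=1,2$:

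- $\hat\theta-\theta_n=O_P(n^{-1/2})$ and $(\hat\Gamma,\hat\Sigma,\hat H)\to_p(\Gamma,\Sigma,H)$;
- $\hat g_j(\hat\theta)-\hat g_j(\theta_n)=\Gamma(\hat\theta-\theta_n)+o_P(n^{-1/2})$ and $h(\hat\theta)-h(\theta_n)=H(\hat\theta-\theta_n)+o_P(n^{-1/2})$;
- $\sqrt n\hat g_j(\theta_n)-c_n\to_d\mathcal N(0,2\Sigma)$.

**Assumption 4.2.** For some interior point $\theta^*$ of $\Theta$, the class $\mathcal P$ contains a family $P_a$, indexed by $a$ near $0\in\mathbb R^{d_g}$, that is quadratic mean differentiable at $0$ with score $g(w_i,\theta^*)$ and information $\Sigma$. The maps $(a,\theta)\mapsto g_{P_a}(\theta)$ and $h$ are continuously differentiable near $(0,\theta^*)$, with derivatives $(\Sigma,\Gamma)$ and $H$ at that point, as in Section 2.

The second assumption is AK's least favorable submodel. By the implicit function theorem, for large $n$ it has a member $P_{n,s,c}$ near $P_0$ that satisfies $\sqrt ng_P(\theta^*+s/\sqrt n)=c$.

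**Theorem 4.4.**

1. *Under Assumption 4.1, the CIs of Section 3 are asymptotically valid. Along the subsequences in that assumption, $\limsup_nE_{P_n}\min\{\sqrt n|\mathcal I_n|,T\}$ obeys, for every $T$, the upper bounds on expected length that Theorems 3.1, 4.2 and 4.3 give for these CIs at $(\Gamma,\Sigma,H,c)$.*
2. *Under Assumption 4.2, let $\mathcal I_n$ be any asymptotically valid sequence of jointly measurable sets. Each subsequence has a further subsequence, and an associated valid set $\mathcal I$ in the limiting experiment, such that for all $s$, $c\in\mathcal C$ and $T>0$,*
$$
\liminf_nE_{P_{n,s,c}}\min\{\sqrt n|\mathcal I_n|,2T\}\ge E_{s,c}\big|\mathcal I\cap[-T,T]\big|.
$$

Letting $T\to\infty$, all of the lower bounds above apply to the GMM model. AK prove their two-sided bound for intervals, and conjecture in their Appendix C.1 that it holds for arbitrary confidence sets. Taking $s=0$ and $c=0$ confirms this for the parameter spaces considered here.

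### 4.3 Discussion

#### 4.3.1 Cressie–Read divergences

If $\mathcal C=\{c:c'\Sigma^{-1}c\le M^2\}$, then $s_1=\dots=s_m=1$ and $\Lambda(\lambda)=\sigma\sqrt{1+\lambda}$. At points with $\|Qc\|=M$, AK's CI is longer than the oracle CI by a factor of order $1+M^{1/2}$. Theorem 4.3 gives
$$
\rho\asymp1+\min\{M^{1/2},\ m^{1/4}M^{-1/2}\}.
$$
The order of this loss is therefore unavoidable when $M\le m^{1/4}$. When $M\ge m^{1/2}$, all but a constant factor of it can be avoided.

#### 4.3.2 Separate bounds on each moment

Suppose that $Y_j=\theta+c_j+\varepsilon_j$, $j=1,\dots,m+1$, are independent estimates with $|c_j|\le M$. Appendix B.3 shows that $\rho\gtrsim_\eta m^{1/2-\eta}$ in this model for every $M\ge1$. The bound for polytopes is thus not an artifact of unusual designs. In contrast to the case of smooth sets, the loss persists as $M\to\infty$.

#### 4.3.3 Scope of the results

Theorems 4.1 and 4.2 concern the worst case over models, and the price in a particular model can be much lower. We determine it model by model only for ellipsoids. We have not optimized the constants in the two-step CIs, so $\mathcal I_{\rm MD}$ is the natural choice for small $m$.

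The largest gains over fixed-length CIs occur when $c$ is near the boundary of $\mathcal C$, and they rely on the restriction $c\in\mathcal C$ being true. If it is false, $\mathcal I_{\rm MD}$ can be spuriously short or empty (see Andrews and Kwon, 2024). This reinforces AK's advice to report a range of values of $M$ along with a specification test.

## Appendix A Upper bounds

### A.1 Proof of Lemma 2.1

The function $\delta_c$ is convex and tends to infinity with $|t|$. Hence $\omega_c$ is finite, nondecreasing, continuous and concave on $[0,\infty)$. In particular, $\omega_c(a\delta)\le a\omega_c(\delta)$ for $a\geq1$.

By Fubini's theorem, $E_{\theta,c}|\mathcal I|=\int P_{\theta,c}(H\theta+t\in\mathcal I)\,dt$. The Neyman–Pearson lemma, applied to the parameter value that attains $\delta_c(t)$, bounds the integrand below by $\Phi(z-\delta_c(t))$.

To attain the bound when $\delta_c(t)>0$, let $\Pi_t$ be the projection of $\mu_c-te_0/\sigma$ on $\mathcal K$, and let $n_t$ be the unit vector pointing from $\Pi_t$ to that point. Include $H\theta+t$ if $n_t'(V_{H\theta+t}-\Pi_t)\le z$. This is valid because $n_t'(\mu-\Pi_t)\le0$ on $\mathcal K$. When $\delta_c(t)=0$, include the value with probability $1-\alpha$.

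Thus $L^*(c)=E\,\omega_c(z-Z)$ with $Z\sim\mathcal N(0,1)$. This lies between $\Phi(z-1)\omega_c(1)$ and $\omega_c(1)E\max\{1,z-Z\}$. Finally, the interval $\{k_0'(c-\tilde c)+s:\tilde c\in N(c),|s|\le\sigma\}$ has length $w(c)+2\sigma$. It contains $\{\delta_c\le1\}$ and is contained in $\{\delta_c\le\sqrt2\}$. ∎

### A.2 Proof of Theorem 3.1

Validity follows from the definition of $q$. The bounds on $q$ hold because $\operatorname{dist}(\mu+Z,\mathcal K)\le\|Z\|$, while at a boundary point with outer unit normal $n$ the distance is at least $n'Z$.

If $\delta_c(t)>0$, then $\operatorname{dist}(V_{H\theta+t},\mathcal K)\ge n_t'(V_{H\theta+t}-\Pi_t)\sim\mathcal N(\delta_c(t),1)$. Therefore
$$
E|\mathcal I_{\rm MD}|\le\omega_c(0)+\int_0^\infty\Phi(q-\delta)\omega_c'(\delta)\,d\delta,\qquad
L^*(c)=(1-\alpha)\omega_c(0)+\int_0^\infty\Phi(z-\delta)\omega_c'(\delta)\,d\delta .
$$
The derivative $\omega_c'$ is nonincreasing, and $\Phi(q-\delta)/\Phi(z-\delta)$ is nondecreasing by log-concavity of $\Phi$. These two functions thus have nonpositive covariance under the density proportional to $\Phi(z-\delta)$ on $[0,\infty)$. Since $\int_0^\infty\Phi(x-\delta)\,d\delta=G(x)$, the ratio of the two integrals is at most $G(q)/G(z)$.

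For the last claim, write $\mathcal K=M\mathcal K_1$. As a surjective linear image of $\mathcal C_1$, the body $\mathcal K_1$ also has unique supporting hyperplanes. By compactness, it suffices to consider $\mu=Mx_M$ with $x_M\to x\in\mathcal K_1$. If $x$ is interior, the distance tends to zero.

Otherwise, let $n$ be the normal at $x$. If $n'y<0$, then $x+\eta y$ is interior to $\mathcal K_1$ for some $\eta>0$, so by convexity $Mx_M+y\in\mathcal K$ for large $M$. Hence $\limsup_M\operatorname{dist}(Mx_M+Z,\mathcal K)\le(n'Z)_+$, which gives $q\to z$. ∎

### A.3 Length of the two-step CI

Define $\Omega(\hat{\mathcal C})=\max\{k_0'y:y\in\hat{\mathcal C}-\hat{\mathcal C},\ \|Qy\|\le1\}$. As in Donoho (1994), the minimax theorem gives
$$
\min_\beta\ \max_{y\in\hat{\mathcal C}-\hat{\mathcal C}}\big\{(k_0-Q'\beta)'y+\|\beta\|\big\}=\Omega(\hat{\mathcal C}).
$$
At the minimizer, $k=k_0-Q'\beta$ satisfies $k'\Gamma=-H$, $k'\Sigma k=\sigma^2+\|\beta\|^2$ and $2\operatorname{bias}(k)+\|\beta\|=\Omega(\hat{\mathcal C})$. Since $\operatorname{cv}_a(b)\le b+z_{1-a/2}$, the two-step CI satisfies
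$$
|\mathcal I|\lesssim\sigma+\Omega(\hat{\mathcal C}).\tag{1}
$$

### A.4 $\ell_p$ bounds, $1<p<\infty$

Let $\bar p=\min\{p,2\}$, let $c=B\gamma$ with $\|\gamma\|_p\le M$, and let $R=1+r_m+2\|W-Qc\|$. In version (a), every $\tilde c\in\hat{\mathcal C}$ satisfies $\|Q(\tilde c-c)\|\le R$. We show that
$$
\Omega(\hat{\mathcal C})\lesssim_pR^{1/\bar p}w(c).\tag{2}
$$
Since $ER\lesssim\sqrt m$, the upper bound in Theorem 4.2 then follows from (1), Lemma 2.1 and Jensen's inequality.

Let $B\gamma^1,B\gamma^2\in\hat{\mathcal C}$ attain $\Omega(\hat{\mathcal C})$, with $\|\gamma^j\|_p\le M$. Put $y=(\gamma^1-\gamma^2)/2$, $t=1/(2R)$, and $\bar\gamma=(1-t)\gamma+t(\gamma^1+\gamma^2)/2$. Then $\|QB(\bar\gamma-\gamma)\|\le1/2$ and $\|QBy\|\le1/2$.

By homogeneity and Taylor's theorem, all real $x$ and $u$ satisfy
$$
|x+u|^p-|x|^p-p|x|^{p-1}\operatorname{sign}(x)u\ \asymp_p\ \psi_x(u):=u^2(|x|+|u|)^{p-2}.
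$$
The function $\psi_x$ increases in $|u|$, and $\psi_x(\eta u)\le\eta^{\bar p}\psi_x(u)$ for $\eta\in[0,1]$. For each $i$, one of $\gamma^1_i,\gamma^2_i$ is at distance at least $|y_i|$ from $\bar\gamma_i$. When we expand around $\bar\gamma$, the linear terms cancel in each of the following expressions, so that
$$
M^p-\|\bar\gamma\|_p^p\ge(1-t)\|\gamma\|_p^p+\tfrac t2\big(\|\gamma^1\|_p^p+\|\gamma^2\|_p^p\big)-\|\bar\gamma\|_p^p\gtrsim_pt\sum_i\psi_{\bar\gamma_i}(y_i),
$$
$$
\tfrac12\big(\|\bar\gamma+\eta y\|_p^p+\|\bar\gamma-\eta y\|_p^p\big)-\|\bar\gamma\|_p^p\lesssim_p\eta^{\bar p}\sum_i\psi_{\bar\gamma_i}(y_i).
$$
Take $\eta$ to be a small multiple of $t^{1/\bar p}$. Then one of $\bar\gamma\pm\eta y$ has $\ell_p$ norm at most $M$. Its image under $B$ lies in $N(c)$, as does $B\bar\gamma$. Hence $w(c)\ge\eta|k_0'By|=\eta\,\Omega(\hat{\mathcal C})/2$, which is (2). ∎

### A.5 Ellipsoids

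Let $c=B\gamma$ with $\|\gamma\|\le M$, and let $\ell=B'k_0$. By the Gauss–Markov theorem, $\Lambda(\lambda)^2$ is the minimum of $k'(\Sigma+\lambda BB')k$ over $k=k_0-Q'\beta$. Thus
$$
\Lambda(\lambda)^2=\sigma^2+\sum_i\frac{\lambda\ell_i^2}{1+\lambda s_i^2}
=\sigma^2+\max\big\{(\ell'y)^2:\|y\|^2/\lambda+\|Ay\|^2\le1\big\}.\tag{3}
$$
So $\Lambda$ is concave and nondecreasing, and $\Lambda(a\lambda)\le\sqrt a\,\Lambda(\lambda)$ for $a\ge1$.

**Proof of Theorem 4.3(1).** Let $\gamma^\circ$ be the minimizer that defines $\Delta=\Delta(c)$. It is the projection of $0$ on a convex set. Hence any $\tilde\gamma$ with $\|\tilde\gamma\|\le M$ and $\|A(\tilde\gamma-\gamma)\|\le1$ satisfies $\|\tilde\gamma-\gamma^\circ\|^2\le\|\tilde\gamma\|^2-\|\gamma^\circ\|^2\le\Delta$. The difference $y$ of two such points has $\|y\|^2/\Delta+\|Ay\|^2\le8$. By (3), $w(c)^2\le8(\Lambda(\Delta)^2-\sigma^2)$.

Conversely, $\bar\gamma=(\gamma+\gamma^\circ)/2$ satisfies $\|\bar\gamma\|^2\le M^2-\Delta/2$ and $\|A(\bar\gamma-\gamma)\|\le1/2$. Let $\|y\|^2/\Delta+\|Ay\|^2\le1/4$, with the sign of $y$ chosen so that $\bar\gamma'y\le0$. Then $B\bar\gamma$ and $B(\bar\gamma+y)$ lie in $N(c)$. Thus $w(c)^2\ge(\Lambda(\Delta)^2-\sigma^2)/4$, and Lemma 2.1 applies.

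Finally, shrinking $\gamma$ toward zero shows that $\Delta\ge M^2-(M-1/s_1)_+^2\ge x_0/4$. ∎

**Coverage of version (b).** Since $\hat\lambda>0$, we may assume $\gamma\ne0$. Let $\lambda_0$ solve $S_{\lambda_0}(\gamma)=\lambda_0$. Because $S_\lambda(\gamma)$ is nonincreasing in $\lambda$, it suffices to show that
$$
P(\hat\lambda\le\lambda_0)\le\alpha/2.\tag{4}
$$
Let $U(t)=\hat E(t)-\sum_ia_i(t)\gamma_i^2$, which has mean zero. Using $s_i^{-2}=t(1-a_i(t))$ when $a_i(t)>0$, we have
$$
M^2-\hat E(t)=M^2-\|\gamma\|^2+S_t(\gamma)-U(t),\qquad
\operatorname{var}U(t)\le8v(t)^2+8tS_t(\gamma).\tag{5}
$$
Let $t_0$ solve $t_0+v(t_0)=\alpha\lambda_0/64$, and put $S=S_{t_0}(\gamma)\geq\lambda_0$. If $\hat\lambda\le\lambda_0$, then $M^2-\hat E(t)\le\lambda_0/2$ for some $t\le t_0$. By (5), $U(t)\ge S/2$ for this $t$.

On the indices with $a_i(t_0)>0$, the ratios $a_i(t)/a_i(t_0)$ lie in $[0,1]$ and are nonincreasing in $i$. By summation by parts, some partial sum of the independent terms of $U(t_0)$ is therefore at least $S/2$. Kolmogorov's inequality bounds the probability of this event by
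$$
\frac{32(v(t_0)^2+t_0S)}{S^2}\le\frac{32(v(t_0)+t_0)}{\lambda_0}=\frac\alpha2 .\qquad∎
$$

**Length of version (b).** If $S_\lambda(y)\le4\lambda$ and $\|Ay\|\le1$, then $\|y\|^2\le S_\lambda(y)+\lambda\|Ay\|^2\le5\lambda$. By (1) and (3),
$$
|\mathcal I|\lesssim\Lambda(\hat\lambda).\tag{6}
$$
Since $\Lambda$ is concave, it remains to show that $E\hat\lambda\lesssim x+e(x)$ when $\Delta(c)\le x$.

Clearly $M^2-\|\gamma\|^2\le x$. Next let $y_i=\gamma_i/(1+xs_i^2)$ and $b=\gamma'y$, so that $\|y\|^2\le b$ and $\|Ay\|^2\le b/x$. If $b>x$, the point $\gamma-\sqrt{x/b}\,y$ would give $\Delta(c)\ge2\sqrt{xb}-x>x$. So $b\le x$, and $S_x(\gamma)\le2b\le2x$. It follows that $S_t(\gamma)\le2x^2/t$ for $t\le x$. By (5),
$$
E\hat\lambda\lesssim x^2/t+v(t)\qquad\text{for all }0<t\le x.
$$

Let $\bar e=\max_{k\le r}\min\{x^2s_k^2,v_k\}$, and take $t=x^2/(x+\bar e)$. If $v(t)>0$, let $k$ be the last index with $ts_k^2>1$. Then $x^2s_k^2>\bar e$, which forces $v(t)\le v_k\le\bar e$. Hence $E\hat\lambda\lesssim x+\bar e$. Taking $t=0$ in the definition of $\hat\lambda$ also gives $\hat\lambda\le2M^2$. Since $e(x)=\min\{M^2,\bar e\}$, the claim follows. ∎

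## Appendix B Lower bounds

Since $\rho\ge1$, we may assume that $m$ is large when proving Theorems 4.1 and 4.2.

### B.1 Two lemmas

Write $P_\pi$ for the distribution of $Y$ under a prior $\pi$ on $(\theta,c)$, and TV for total variation distance. Conditioning a prior on an event of probability $1-\eta$ moves $P_\pi$ by at most $\eta$ in TV.

**Lemma B.1.** *Let $\pi$ be a prior and $\mathcal T$ an interval. Suppose that for each $t\in\mathcal T$ there is a prior $\pi_t$ on $\{H\theta=t\}$ with $\operatorname{TV}(P_\pi,P_{\pi_t})\le1/4$. Then every valid set satisfies $\int E_{\theta,c}|\mathcal I|\,d\pi\ge|\mathcal T|/4$.*

*Proof.* We have $P_\pi(t\in\mathcal I)\ge1-\alpha-1/4\geq 1/4$. Integrate over $t\in\mathcal T$. ∎

**Lemma B.2.** *Let $F_0,F_1$ be finitely supported distributions on $\mathbb R^k$ with equal moments up to order $\nu\geq1$, and let $a=n^{-1/(2\nu)}$. The TV distance between the laws of $(a\xi_i+\varepsilon_i)_{i\le n}$ under i.i.d. draws $\xi_i\sim F_0$ and $\xi_i\sim F_1$, with independent $\varepsilon_i\sim\mathcal N(0,I_k)$, tends to zero as $n\to\infty$.*

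*Proof.* One observation has density $p_j(y)=\int\exp(a\xi'y-a^2\|\xi\|^2/2)\,dF_j(\xi)$ relative to $\mathcal N(0,I_k)$. The Taylor expansions of $p_0$ and $p_1$ in $a$ agree to order $\nu$. So, for a constant $C$, $|p_1-p_0|\le Ca^{\nu+1}e^{C\|y\|}$ and $p_0\ge e^{-C(1+\|y\|)}$. The $\chi^2$ divergence for one observation is thus $O(a^{2\nu+2})=o(1/n)$. ∎

### B.2 Arbitrary convex bodies

We prove the lower bound in Theorem 4.1(1). Let $d=m+1$. For a random vector, write $\operatorname{Var}X=E\|X-EX\|^2$. All constants in Steps 1–4 are universal. We use the following published results.

- **(Pisier, 1989, Chapter 7.)** There is a constant $C_1\geq1$ with the following property. For every centrosymmetric convex body $D\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $e^{C_1d/t}$ translates of $t\mathcal E$ suffice to cover $D$, and at most $e^{C_1d/t}$ translates of $tD$ suffice to cover $\mathcal E$.
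- **(Rogers and Shephard, 1957.)** $\operatorname{vol}(\mathcal C-\mathcal C)\le4^d\operatorname{vol}(\mathcal C)$.
- **(Caffarelli, 2000.)** The standard normal distribution conditioned on a convex body is the image of the standard normal distribution under a 1-Lipschitz map.
- **(Gaussian concentration.)** A real $L$-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{s(f-Ef)}\le e^{s^2L^2/2}$ for all $s$. In particular, its variance is at most $L^2$.

**Step 1: choice of coordinates.** An invertible affine transformation of $Y$ leaves $\rho$ unchanged, so $\bar\rho(\mathcal C)$ is affine invariant. We may thus assume that Pisier's ellipsoid for $\mathcal C-\mathcal C$ is the ball of radius $\sqrt d$. Then
$$
\mathcal C\text{ can be covered by at most }e^{C_1d/t}\text{ balls of radius }t\sqrt d,\quad\text{for each }t\ge1.\tag{7}
$$
The ball of radius $\sqrt d$ has volume at least one, so $\operatorname{vol}(\mathcal C)\ge4^{-d}e^{-C_1d}$. By (7), some ball of that radius meets $\mathcal C$ in volume at least $4^{-d}e^{-2C_1d}$. We move its center to the origin. The standard normal measure of $\mathcal C$ is then at least $e^{-C_2d}$.

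**Step 2: variance of Lipschitz priors.** Let $\mathcal X(L)$ be the class of $\mathcal C$-valued random vectors that are $L$-Lipschitz functions of a standard normal vector of any finite dimension. Let $\mathcal V(L)=\sup_{X\in\mathcal X(L)}\operatorname{Var}X$. We claim that
$$
\mathcal V(1)\gtrsim d,\qquad \mathcal V(L)\lesssim d\min\{L^2,L^{4/3}\}.\tag{8}
$$

The standard normal distribution conditioned on $\mathcal C$ belongs to $\mathcal X(1)$. Its density is at most $e^{C_2d}$, so its entropy is at least $-C_2d$. The entropy of any $X$ is at most $\frac d2\log(2\pi e\operatorname{Var}X/d)$. This gives the first claim.

The bound $\mathcal V(L)\le dL^2$ holds coordinate by coordinate. For the remaining bound, let $L\geq1$, and let $X\in\mathcal X(L)$ have variance $v$. We may assume $v\ge4d$. Taking $t=2C_1d$ in (7) shows that one ball covers $\mathcal C$, so that $v\lesssim d^3$. If $v\le16L^2$, then $v\lesssim(L^2)^{2/3}(d^3)^{1/3}=dL^{4/3}$.

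If $v>16L^2$, then every point $y$ satisfies $E\|X-y\|\ge\sqrt v-L\ge\frac34\sqrt v$. Hence $P(\|X-y\|\le\sqrt v/2)\le e^{-v/(32L^2)}$. Summing over the balls in (7) with $t=\sqrt{v/(4d)}$ gives
$$
\frac v{32L^2}\le\frac{2C_1d^{3/2}}{\sqrt v}.
$$
Again $v\lesssim dL^{4/3}$, which proves (8).

**Step 3: an extremal prior.** By (8), $f^*=\sup_{L>0}\mathcal V(L)/L^{3/2}\asymp d$. Given $t\in(0,1]$, choose $L$ and $X\in\mathcal X(L)$ with
$$
v:=\operatorname{Var}X\ge(1+t^2)^{-1/8}f^*L^{3/2}.
$$
By (8), $\min\{L^{1/2},L^{-1/6}\}\gtrsim1$. Hence $L\asymp1$ and $v\asymp d$, uniformly in $t$.

Let $\bar x=EX$, and let $U$ be an independent copy of $X-\bar x$. For either sign, $X\pm tU$ has variance $(1+t^2)v$, and is an $L\sqrt{1+t^2}$-Lipschitz function of a standard normal vector. Projection on $\mathcal C$ is 1-Lipschitz. The projection of $X\pm tU$ therefore has variance at most
$$
f^*L^{3/2}(1+t^2)^{3/4}\le(1+t^2)^{7/8}v.
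$$
The triangle inequality for the seminorm $\sqrt{\operatorname{Var}}$ gives
$$
\big[E\operatorname{dist}(X\pm tU,\mathcal C)^2\big]^{1/2}\ge\sqrt v\,\big[(1+t^2)^{1/2}-(1+t^2)^{7/16}\big]\gtrsim t^2\sqrt d.\tag{9}
$$
The variance of $\operatorname{dist}(X\pm tU,\mathcal C)$ is at most $2L^2\lesssim1$.

**Step 4: choice of $\Sigma$ and $\Gamma$.** Let $\Sigma=\varsigma^2I_d$ with $\varsigma=C_3d^{1/4}$. The $\chi^2$ divergence of the law of $X+\varsigma\varepsilon$ from $\mathcal N(\bar x,\Sigma)$ satisfies
$$
1+\chi^2=E\exp\big((X-\bar x)'U/\varsigma^2\big)\le E\exp\big(L^2\|U\|^2/(2\varsigma^4)\big)\le(1-L^4/\varsigma^4)^{-d/2}.
$$
Both inequalities use Gaussian concentration. For the second, first write $e^{a\|U\|^2/2}=E[e^{\sqrt aZ'U}\mid U]$ with $Z\sim\mathcal N(0,I_d)$. Fix $C_3$ large enough that the TV distance is at most $1/8$.

Now take $t=C_4d^{-1/8}$. By (9) and Chebyshev's inequality, if $C_4$ is large enough, then with probability tending to one as $d\to\infty$,
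$$
\operatorname{dist}(X+tU,\mathcal C)>\varsigma\quad\text{and}\quad\operatorname{dist}(X-tU,\mathcal C)>\varsigma.\tag{10}
$$
Choose a realization $u$ of $U$ given which (10) has probability at least $7/8$. Then $u\neq0$ and $\bar x+u\in\mathcal C$. Set $\Gamma=u$.

**Step 5: comparison of lengths.** Let $\pi$ set $\theta=0$ and draw $c$ from the law of $X$ conditional on (10), with $U=u$. Each such $c$ has $\delta_c(\pm t)=\operatorname{dist}(c\pm tu,\mathcal C)/\varsigma>1$. By convexity of $\delta_c$ and Lemma 2.1, $L^*(c)\lesssim t$.

For each $\theta\in[0,1]$, the point $c=\bar x+\theta u$ lies in $\mathcal C$ and gives $Y\sim\mathcal N(\bar x,\Sigma)$. This law is within TV distance $1/4$ of $P_\pi$. By Lemma B.1, every valid set has average expected length at least $1/4$ under $\pi$. Hence $\rho\gtrsim1/t\asymp m^{1/8}$. ∎

The upper bound in Theorem 4.1(1) follows from Theorem 3.1. Theorem 4.1(2) follows by combining the lower bound with Theorem 4.3(3).

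### B.3 Polytopes

**The orthant.** Let $d=m+1$, $\Sigma=I_d$ and $\Gamma_j=(-1)^j$. Suppose first that $[0,2]^d\subseteq\mathcal C\subseteq\mathbb R^d_+$.

Fix $\nu\ge1$. Put mass $2^{-\nu}\binom{\nu+1}j$ on $j/(\nu+1)$, using even $j$ to define $F_1$ and odd $j$ to define $F_0$. The $(\nu+1)$th finite difference annihilates polynomials of degree at most $\nu$, so these distributions satisfy the conditions of Lemma B.2. Let $a=d^{-1/(2\nu)}$.

Under $\pi$, set $\theta=0$ and $c=a\xi$, with $\xi_j$ i.i.d. from $F_1$. For $|t|\le a/(\nu+1)$, let $\pi_t$ set $\theta=t$ and $c=a\xi+t\Gamma\in[0,2]^d$, with $\xi_j$ i.i.d. from $F_0$. In both cases $Y=a\xi+\varepsilon$, so the TV distance tends to zero.

With $\pi$-probability tending to one, at least $2^{-\nu}d/4$ even coordinates and as many odd coordinates of $c$ vanish. Condition $\pi$ on this event. With $t_0=2^{\nu/2+2}/\sqrt d$, we then have
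$$
\operatorname{dist}(c\pm t_0\Gamma,\mathbb R_+^d)\ge2.\tag{11}
$$
Thus $L^*(c)\lesssim t_0$, and Lemma B.1 gives $\rho\gtrsim_\nu d^{1/2-1/(2\nu)}$. Translating and changing the signs of coordinates puts the model in Section 4.3.2 in this form.

**Arbitrary polytopes.** Take faces $\mathcal F_0\subset\dots\subset\mathcal F_d=\mathcal C$ with $\dim\mathcal F_j=j$, and translate so that $\mathcal F_0=\{0\}$. Choose $b_j\in\mathcal F_j\setminus\mathcal F_{j-1}$. These vectors form a basis. Since faces of a polytope are exposed, there are linear functions $f_j\ge0$ on $\mathcal C$ with $f_j(b_i)=0$ for $i<j$ and $f_j(b_j)=1$.

Use the coordinates $y$ given by $x=\sum_i\epsilon^iy_ib_i$. For small $\epsilon$, the polytope contains $[0,2]^d$, because it contains the convex hull of $0,b_1,\dots,b_d$. Also, $f_j(x)/\epsilon^j=y_j+O(\epsilon\|y\|)$. The polytope is therefore contained in a cone $\{y:T_\epsilon y\in\mathbb R^d_+\}$, where $T_\epsilon\to I_d$ as $\epsilon\to0$.

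For small enough $\epsilon$, each of the finitely many points in (11) is at distance greater than one from this cone. The preceding argument then applies unchanged.

**A polytope with price of order $\sqrt m$.** We use a random packing argument of the kind used for functional estimation in Nemirovski (2000). Let $R^2=m/40$ and $n=\lceil e^{m/20}\rceil$. By Hoeffding's inequality for random sign vectors, there are $2n$ points $x_i,y_i\in\mathbb R^m$ of norm $R$ whose pairwise inner products are at most $R^2/2$ in absolute value.

Let $p_x$ be the density of $\mathcal N(x,I_m)$ relative to $P=\mathcal N(0,I_m)$. If the labels within each pair $(x_i,y_i)$ are swapped independently at random, the mean of
$$
\Big\|n^{-1}\sum_i(p_{x_i}-p_{y_i})\Big\|^2_{L^2(P)}
$$
is at most $2e^{R^2}/n\to0$. Fix a labeling that achieves this bound. The uniform mixtures of $\mathcal N(x_i,I_m)$ and of $\mathcal N(y_i,I_m)$ are then at TV distance $o(1)$.

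Let $\mathcal C\subset\mathbb R\times\mathbb R^m$ be the convex hull of the points $(0,\pm x_i)$, $(0,\pm e_j)$ and $(\pm1,\pm y_i)$, with all combinations of signs, where the $e_j$ are the unit vectors of $\mathbb R^m$. Let $\Gamma=-e_0$ and $\Sigma=\operatorname{diag}(R^{-2},I_m)$, so that $k_0=e_0$ and $\sigma=1/R$.

Suppose $(b,x)\in\mathcal C$ has $\|x-x_i\|\le1$ and puts total weight $\lambda$ on points of the last type. Then $R^2-R\le x_i'x\le R^2(1-\lambda/2)$, so $|b|\le\lambda\le2/R$. Hence $L^*((0,x_i))\lesssim1/R$.

Let $\pi$ be uniform on the parameter values $\theta=0$, $c=(0,x_i)$. For $|t|\le1$, let $\pi_t$ be uniform on $\theta=t$, $c=(-t,y_i)$. Lemma B.1 gives $\rho\gtrsim R$. ∎

Every centrosymmetric polytope is a linear image of an $\ell_1$ ball, and the $\ell_\infty$ ball is a polytope. Together with Theorems 3.1 and 4.3 and Appendix B.2, this proves Theorem 4.2 for $p\in\{1,2,\infty\}$.

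### B.4 $\ell_p$ bounds, $1<p<\infty$, $p\ne2$

For $x\in\mathbb R^2$, let
$$
f(x)=\min\{\|y\|_p^p:y\in\mathbb R^3,\ (y_1-y_3,y_2-y_3)=x\}.
$$
This function is convex, even, homogeneous of degree $p$, and positive away from zero.

We first show that $f$ is not a polynomial. If it were, $p$ would be an even integer with $p\geq4$, and
$$
f(1-u,-1-u)=\min_t\{|1-t|^p+|1+t|^p+|u-t|^p\}
$$
would be a polynomial in $u$ of degree at most $p$. The objective equals $2+u^p$ at $t=0$, and is at least $2+pt^2+u^p-pu^{p-1}t$ for all $t$. So the minimum is $2+u^p+O(u^{2p-2})$ as $u\to0$. Since $2p-2>p$, the polynomial would equal $2+u^p$. But $t=0$ is not a minimizer when $u=1$, a contradiction.

Fix $\nu\geq2$, and let constants depend on $p$ and $\nu$. By linear algebra, some finitely supported signed measure annihilates all polynomials of degree at most $\nu$, but not $f$. Its normalized positive and negative parts give distributions $F_0,F_1$ as in Lemma B.2, with $\bar f_1>\bar f_0$, where $\bar f_j=\int f\,dF_j$.

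Let $n=\lfloor(m-1)/2\rfloor$, $a=n^{-1/(2\nu)}$, $D=na^p$ and $\zeta=\sqrt n\,a^{p-1}$. Let $u_0=0$ if $p<2$, and $u_0=D^{1/p}$ if $p>2$. With $M^p=2u_0^p+D\bar f_1+\zeta$, define
$$
\mathcal C=\Big\{(b,su,x_1,\dots,x_n):|u+b|^p+|u-b|^p+\sum_{i\le n}f(x_i)\le M^p\Big\}.
$$
This is a linear image of an $\ell_p$ ball. If $m$ is even, append a coordinate equal to zero. Let $\Gamma=-e_0$, $H=1$ and $\Sigma=\operatorname{diag}(\sigma^2,I_m)$. The positive constants $s$ and $\sigma$ are chosen below.

Draw $x_i=a\xi_i$ with $\xi_i$ i.i.d. from $F_j$, and condition on $|\sum_if(x_i)-D\bar f_j|\le\zeta$. By Chebyshev's inequality, this event has probability $1-O(a^2)$. For $\pi$, use $F_1$, $u=u_0$ and $\theta=b=0$. For $\pi_t$, use $F_0$, $u=u_0$ and $\theta=-b=t$.

The prior $\pi_t$ is supported on $\mathcal C$ if $|u_0+t|^p+|u_0-t|^p-2u_0^p\le D(\bar f_1-\bar f_0)$. This holds on an interval of length of order $D^{1/p}$. By Lemmas B.1 and B.2, every valid set has average expected length $\gtrsim D^{1/p}$ under $\pi$.

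Now let $c$ be in the support of $\pi$, and let $(b,su,\tilde x)\in N(c)$. Subgradients of $f$ at $x_i$ have norm $O(a^{p-1})$, so $\sum_if(\tilde x_i)\ge\sum_if(x_i)-O(\zeta)$. Hence
$$
|u+b|^p+|u-b|^p\le2u_0^p+O(\zeta),\qquad|u-u_0|\le1/s.
$$
If $p<2$, the left side is at least $2|b|^p$, so $|b|\lesssim\zeta^{1/p}$. If $p>2$, it is at least $2|u|^p+p|u|^{p-2}b^2$, so for large $s$ we get $b^2\lesssim\zeta/u_0^{p-2}$. In both cases
$$
w(c)\lesssim D^{1/p}(\zeta/D)^{1/\min\{p,2\}}.
$$
Take $\sigma$ smaller than the right side. Since $D/\zeta=n^{1/2-1/(2\nu)}$ and $\nu$ is arbitrary, Lemma 2.1 gives the lower bound in Theorem 4.2. ∎

### B.5 Ellipsoids

We prove the lower bound in Theorem 4.3(2). Along $\gamma=(u,0,\dots,0)'$ with $0\le u\le M$, the function $\Delta=M^2-(u-1/s_1)_+^2$ takes every value in $[x_0,M^2]$. Part (1) therefore gives the lower bound $\Lambda(x)$, which suffices if $e(x)\le x$.

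Suppose $e(x)>x$, and let $k$ attain the maximum in $e(x)$. Then $x<M^2$, so $x\ge4M/s_1$. Also $k\ge2$, because $\min\{M^2,v_1\}\le M/s_1$. Put $b=e(x)/16$ and $\tilde v^2=\sum_{i=2}^ks_i^{-4}\ge v_k^2/2$.

We use a random sign prior, as in Ingster and Suslina (2003). Let $\gamma_1=(M^2-b)^{1/2}$, let $\gamma_i=\pm\sqrt b/(s_i^2\tilde v)$ with independent fair signs for $2\le i\le k$, and let $\gamma_i=0$ otherwise. Set $c=B\gamma$ and $\theta=\theta(c)=(\Gamma'\Sigma^{-1}\Gamma)^{-1}\Gamma'\Sigma^{-1}c$, so that $Y$ has mean $\Sigma Q'A\gamma$. Since $\|\gamma\|=M$, convexity of $\|\cdot\|^2$ and the Cauchy–Schwarz inequality give
$$
\Delta(c)\le2\Big(\sum_{i\le k}\gamma_i^2/s_i^2\Big)^{1/2}\le2M/s_1+2\sqrt b/s_k\le x.
$$

Let $c^0=B(\gamma_1,0,\dots,0)'$, for which $\Delta(c^0)\ge b$. The $\chi^2$ divergence of the mixture from $P_{\theta(c^0),c^0}$ is
$$
\prod_{i=2}^k\cosh(s_i^2\gamma_i^2)-1\le e^{b^2/(2\tilde v^2)}-1\le e^{1/256}-1.
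$$
The TV distance is thus below $1/8$. Normal distributions at Mahalanobis distance $1/4$ are also within TV distance $1/8$. So Lemma B.1 applies with $\mathcal T=H\theta(c^0)+\{t:\delta_{c^0}(t)\le1/4\}$. The length of this interval is $\omega_{c^0}(1/4)\gtrsim\Lambda(b)\gtrsim\Lambda(x+e(x))$, as required.

The formula for $\rho$ in part (3) follows from parts (1) and (2), taking $x=\max\{x_0,\Delta(c)\}$ for the upper bound. Finally, $e(x)\le\max_k(x^2s_k^2v_k)^{1/2}\le m^{1/4}x$, and $\Lambda(a\lambda)\le\sqrt a\,\Lambda(\lambda)$ for $a\geq1$. Hence $\rho\lesssim m^{1/8}$. ∎

## Appendix C Asymptotic coverage and efficiency

**Proof of Theorem 4.4(1).** It suffices to argue along the subsequences in Assumption 4.1. The CIs do not depend on the choice of $Q$, so we may take $\hat Q\to_pQ$. With $\vartheta=\sqrt n(\theta_n-\hat\theta)$ and $\xi_j=\sqrt n\hat g_j(\theta_n)-c_n$,
$$
Y_j=-\hat\Gamma\vartheta+c_n+\xi_j+o_P(1),\qquad\tau_n:=\sqrt n(h(\theta_n)-h(\hat\theta))=\hat H\vartheta+o_P(1).
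$$

For the minimum distance CI, $\hat V_{\tau_n}\to_d\mu_c+Z$. Both the distance and $q$ are continuous in $\mathcal K$ for the Hausdorff metric, and the limiting distance has no atom at $q>0$. Coverage follows.

For the two-step CIs, $W-\hat Qc_n\to_d\mathcal N(0,2I_m)$. This gives first-step coverage for version (a). For version (b), pass to a subsequence with $c_n=B\gamma_n$, $\|\gamma_n\|\le M$ and $\gamma_n\to\gamma$. The quantities $\hat\lambda$ and $\lambda_0$ are continuous in $(W,A,\gamma)$, because they are built from continuous functions of the matrices $AA'$ and $A'A$, and the minimum defining $\hat\lambda$ can be restricted to $t\le M^2$. The event in (4) is closed, so the portmanteau theorem gives first-step coverage.

The selected sensitivity $\hat k$ is independent of $\xi_2$. Its norm is bounded away from zero in probability, since $\hat k'\hat\Gamma=-\hat H$. As $\hat k/\|\hat k\|$ is tight, it follows that
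$$
(\hat k'Y_2-\hat k'c_n-\tau_n)\big/(2\hat k'\hat\Sigma\hat k)^{1/2}\to_d\mathcal N(0,1),
$$
asymptotically independently of the first half of the sample. The union bound gives coverage.

The length of $\mathcal I_{\rm MD}$ is upper semicontinuous in $(QY,\mathcal K,\sigma)$. The bounds on two-step length given by (1), (2) and (6) are upper semicontinuous in $W$, $c$ and the matrices of the model. The claims about truncated expected length therefore follow from the portmanteau theorem. ∎

**Proof of Theorem 4.4(2).** Let $Z_n=n^{-1/2}\sum_ig(w_i,\theta^*)$. If $\theta_n=\theta^*+(s+o(1))/\sqrt n$, the implicit function theorem gives a solution
$$
a_n=\big(\Sigma^{-1}(c-\Gamma s)+o(1)\big)/\sqrt n
$$
to $\sqrt ng_{P_a}(\theta_n)=c$. By quadratic mean differentiability (van der Vaart, 1998, Theorem 7.2), the log likelihood ratio of the sample under $P_{a_n}$ relative to $P_0$ is
$$
(c-\Gamma s)'\Sigma^{-1}Z_n-\tfrac12\|\Sigma^{-1/2}(c-\Gamma s)\|^2+o_{P_0}(1).
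$$

Let $\varphi_n(t)=1\{h(\theta^*)+t/\sqrt n\in\mathcal I_n\}$, and let $\tau\sim\mathcal N(0,1)$ be independent of the data. Along a further subsequence, $(\tau,Z_n,\varphi_n(\tau))$ converges in distribution under $P_0$ to some $(\tau,Y,\varphi)$, where $Y\sim\mathcal N(0,\Sigma)$ is independent of $\tau$. Put $\psi(t,y)=E[\varphi\mid\tau=t,Y=y]\in[0,1]$.

Suppose $P_{n,t}$ are members of the submodel as above, measurable in $t$, with local parameters $(s(t),c)$ and $s(\cdot)$ continuous. Apply Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) conditionally on $\tau$ lying in a bounded interval $\mathcal T$, and weight by the reciprocal of the density of $\tau$. This gives
$$
\int_{\mathcal T}E_{P_{n,t}}\varphi_n(t)\,dt\to\int_{\mathcal T}E_{s(t),c}\,\psi(t,Y)\,dt.\tag{12}
$$

First take $s(t)=u+tH'/(HH')$ with $Hu=0$. By the implicit function theorem, the $o(1)$ term in $\theta_n$ can be chosen, continuously in $t\in\mathcal T$, so that $h(\theta_n)=h(\theta^*)+t/\sqrt n$ exactly. Asymptotic validity and (12) then imply that $E_{s(t),c}\psi(t,Y)\ge1-\alpha$ for almost every $t$.

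One exceptional null set serves for a countable dense set of $(u,c)$, and hence, by continuity, for all $(u,c)$. Redefine $\psi=1$ on that null set. With $U$ uniform on $[0,1]$ and independent of $Y$, the set $\mathcal I=\{t:U\le\psi(t,Y)\}$ is valid.

Finally, take $P_{n,t}=P_{n,s,c}$ and $\mathcal T=[-T,T]$ in (12). The result follows because $\min\{\sqrt n|\mathcal I_n|,2T\}\ge\int_{-T}^T\varphi_n(t)\,dt$. ∎
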